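# THE BET ON SPARSITY IN HIGH-DIMENSIONAL CLASSIFICATION: A PROOF FOR ARBITRARY DESIGNS AND SYMMETRIC NOISE

Claude

*Autonomous unpublished manuscript*

Variable selection is often defended by the "bet on sparsity": if the truth is dense, no method will do well anyway. We prove a precise form of this principle for binary responses generated by a linear index plus conditionally symmetric noise. No condition is placed on the distribution of the $K$ predictors, or on the number or size of the nonzero coefficients. A Gibbs posterior with variable selection, based on $N$ observations, is compared with an arbitrary procedure that uses $n$ observations and may know the design, the noise law and the absolute values of the coefficients. The fraction of sign patterns of the coefficients for which that procedure wins by more than $\eta$ in expected classification error is at most $\exp\{n+1-c\eta^{12}N/\log(4NK)\}$. Under every sign-symmetric prior, the Gibbs posterior comes within $C\{n\log(4NK)/N\}^{1/4}$ of the Bayes risk for $n$ observations. When $K\ge N^5$, no procedure makes this gap vanish for all such priors unless $N/(n\log K)\to\infty$. The main step is a dimension-free approximation theorem: a classifier carrying $m$ nats of information about the signs is matched, up to $\eta$, by a linear rule with $O_\eta(m+1)$ variables on average.

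**1. Introduction.** We wish to predict a response $y\in\{0,1\}$ from a vector $x\in\Re^K$, using i.i.d. data $D^n=(y^{(i)},x^{(i)})_1^n$, where $K$ may far exceed $n$. Suppose that

$$y=I[x^T\beta+\zeta>0],\tag{1}$$

where the law $P$ of $(x,\zeta)$ does not depend on $\beta$. Our only condition on $P$ is the following.

(S) Given $x$, the variables $\zeta$ and $-\zeta$ have the same distribution. The values $\pm\infty$ are allowed.

This covers logistic and probit regression, noiseless responses, labels flipped with a probability at most $1/2$ depending on $x$, and arbitrary heteroscedasticity. The predictors may be dependent, discrete or heavy tailed.

Jiang and Tanner (2008) combined Bayesian variable selection (BVS) with a Gibbs posterior built from the classification error. They proved that it competes with sparse linear rules, and hence with all linear rules when a best one is sparse. For the remaining case they appealed, in their Section 8, to the bet on sparsity of Friedman, Hastie, Rosset, Tibshirani and Zhu (2004). They suggested that selecting variables costs little in a dense problem, because other methods appear to fail there too. The current paper proves a quantitative form of this suggestion.

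*Why the usual argument is incomplete.* The usual argument is that a dense fit has variance of order $K/n$. This needs the predictors to be nearly uncorrelated. With correlated predictors, ridge or principal component methods can predict well even though $K\gg n$ and all coefficients have the same size. Dense methods can also beat sparse ones at a given sample size; see Giannone, Lenza and Primiceri (2021) and Shen and Xiu (2026). So we have to show that whenever some method succeeds, even partly, a sparse rule does about as well. That rule need not be close to $\beta$ in any norm.

The criterion used to select the variables also matters. The likelihood can lose the bet even when the link function is correct.

*An example.* Take the logistic model with $\beta=(2,1,\pm1,\ldots,\pm1)^T$, where a fraction $1/2+o(1)$ of the signs are positive. Write $e_j$ for the unit vectors. Let $x$ equal $e_1+e_2$ or $e_1-e_2$ with probability $1/4$ each. Otherwise let $x=H(e_1+3e_J)$, with $J$ uniform on $\{3,\ldots,K\}$. Let $b$ minimize the Kullback–Leibler (KL) divergence among logistic models with at most $s$ variables, where $s\ge2$, $s/K\to0$ and $H\to\infty$.

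When $J$ is not selected, the fitted log odds are $Hb_1$, while the label tends to follow the sign of $\beta_J$. Comparison with $b=0$ therefore gives $b_1=O(1/H)$. Including $x_2$ lowers the divergence by a constant, and dropping a variable $x_j$ with $j\ge3$ raises it by $O(1/K)$. So $x_2$ is selected, and $b_2$ converges to about $0.45$. The fitted rule then predicts $0$ at $e_1-e_2$, where $P(y=1|x)\approx0.73$. Its error exceeds that of $I[x_1>0]$ by $\tanh(1/2)/4+o(1)>0.11$. The latter rule needs only the sign of $\beta_1$, which a bounded number of observations reveals with high probability.

We will show that a Gibbs posterior based on the classification error has no such defect. If $N$ is large relative to $n\log(NK)$, then with $N$ observations it does nearly as well as any method with $n$ observations, for all but an exponentially small fraction of the sign patterns of $\beta$.

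The closest precedent known to us is Donoho (1993). He showed that thresholding is nearly minimax over solid orthosymmetric sets in the Gaussian sequence model, where the design is orthogonal. Results on persistence and sparse classification, such as Greenshtein (2006) and Abramovich and Grinshtein (2019), take sparse or $\ell_1$-bounded rules as the benchmark. Sparsification by random sampling [Pisier (1981); Shalev-Shwartz, Srebro and Zhang (2010)] needs a norm bound, together with a margin or a regular loss. The distribution-specific lower bounds of Sabato, Srebro and Tishby (2013) assume independent sub-Gaussian features. In the opposite direction, Ng (2004) and Ghosh, Yu, Warmuth and Bartlett (2026) show that rotation-invariant methods lose on sparse problems. We know of no earlier comparison of variable selection with all procedures, with leading constant one and for every design.

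Section 2 defines the Gibbs posterior, and Section 3 states the results on its risk. Section 4 derives the upper bounds from a more general approximation theorem, which is proved in Section 5. Section 6 contains the remaining proofs.

**2. A Gibbs posterior for arbitrary designs.** For a classifier $g$, let $R_\beta(g)$ be the probability that $g(x)\ne y$ under (1). For a vector $b$, let $R_\beta(b)$ be the risk of $I[x^Tb>0]$, and let $R_N(b)$ be its error rate on $D^N$. We write $|b|_0$ for the number of nonzero components and $|b|$ for the Euclidean norm. The letters $C$ and $c$ denote positive absolute constants, which may change between occurrences. Put

$$L=\log(4NK).$$

Since the scales of the predictors are unrestricted, we let the observed predictors supply the candidate coefficients. An index of *size* $k$, where $0\le k\le\min(N,K)$, is a triple $\theta=(S,J,z)$. Here $S$ is a set of $k$ variables, $J$ is a set of $k$ observations, and $z\in\{0,1\}^J$. Let $b_\theta$ be the vector supported on $S$ that solves

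$$(x^{(i)})^Tb_\theta=z_i,\qquad i\in J.$$

Set $b_\theta=0$ if $k=0$ or the system is singular. For any inverse temperature $\psi\ge1$, define the prior and the Gibbs posterior by

$$\pi(\theta)\propto\exp\{-kL-2\psi\sqrt{NkL}\},\qquad \omega(\theta|D^N)\propto e^{-N\psi R_N(b_\theta)}\pi(\theta).$$

Let $G_N(\beta)$ be the expectation of $R_\beta(b_\theta)$ when $D^N$ follows (1) and $\theta$ is drawn from $\omega$. The procedure uses no knowledge of $P$, of $\beta$ or of the competitor.

PROPOSITION 1. *For all $P$, $\beta$ and $b\in\Re^K$,*

$$G_N(\beta)\le R_\beta(b)+3\sqrt{|b|_0L/N}+2/\sqrt N.$$

This inequality is of a standard type [see Littlestone and Warmuth (1986), Zhang (2006) and Catoni (2007)], and is proved in Section 6. The new work lies in finding a good $b$ when $\beta$ is dense.

**3. Results on risk performance: two scenarios.** A *competitor* is any procedure, possibly randomized, that turns $D^n$ into a classifier. The classifier need not be linear. Let $r_n(\beta)$ be its expected risk. Write $\beta=a\circ\varepsilon$ for the componentwise product of magnitudes $a\in[0,\infty)^K$ and signs $\varepsilon\in\{\pm1\}^K$. Let $U$ be the uniform distribution on $\{\pm1\}^K$.

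In the first scenario there is no prior on $\beta$. The competitor may be designed with knowledge of $P$ and $a$. It can always win at one sign pattern by guessing that pattern, so we ask at how many patterns it can win.

THEOREM 1 (Fixed coefficients). *Assume (S). For all $K,N\ge1$, $n\ge0$, $a\in[0,\infty)^K$ and $\eta>0$, and for every competitor,*

$$U\{\varepsilon:G_N(a\circ\varepsilon)>r_n(a\circ\varepsilon)+\eta\}\le\exp\{n+1-c\eta^{12}N/L\}.$$

In the second scenario $(a,\varepsilon)$ is drawn from a prior $\Pi$, which the competitor may know. In particular, the competitor may be the Bayes rule for $\Pi$ and $P$. Let

$$m_0=E\,KL(\text{law of }\varepsilon\text{ given }a,\ U).$$

We call $\Pi$ *sign-symmetric* if $m_0=0$. Ridge, Laplace, horseshoe and symmetric spike-and-slab priors are all sign-symmetric. The magnitudes may have any joint distribution.

THEOREM 2 (Random coefficients). *Assume (S), and consider any competitor.*

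(i) *For every prior,*

$$E\,G_N(\beta)\le E\,r_n(\beta)+C\{(n+m_0+1)L/N\}^{1/12}.$$

(ii) *For every sign-symmetric prior and $n\ge1$,*

$$E\,G_N(\beta)\le E\,r_n(\beta)+C(nL/N)^{1/4}.$$

The extra observations are not a cost peculiar to variable selection. Every procedure that must work for all priors needs them.

PROPOSITION 2 (Lower bounds). *Let $x\sim N(0,I_K)$ and $\zeta=0$. Suppose that $K\ge N^5$ and that $N$ exceeds an absolute constant. Let $\tilde G_N(\beta)$ be the expected risk of any procedure based on $D^N$, and put $k=\lceil4(N+1)/\log K\rceil$. There is a vector $a$ with the following properties.*

(i) *For each $n\ge1$, some competitor satisfies*

$$E_U[\tilde G_N(a\circ\varepsilon)-r_n(a\circ\varepsilon)]\ge c\min\{1,(n\log K/N)^{1/2}\}.$$

(ii) *Some competitor that uses no data wins by more than $1/4$ on a fraction at least $2^{-k}$ of the sign patterns.*

Suppose that $N\to\infty$ and $K\ge N^5$, so that $L$ has the order of $\log K$. A procedure that matches the $n$-sample Bayes risk up to $o(1)$, uniformly over laws satisfying (S) and sign-symmetric priors, then exists *if and only if* $N/(n\log K)\to\infty$. Whenever one exists, the Gibbs posterior is such a procedure. Part (ii) shows that the order $N/L$ in the exponent of Theorem 1 cannot be improved for fixed $\eta\le1/4$.

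REMARK 1. Suppose that $P$ is unchanged when the sign of any predictor is reversed, and that the competitor is equivariant under such reversals. The Gibbs posterior is also equivariant, so neither risk depends on $\varepsilon$. Theorem 2(ii) then gives $G_N(\beta)\le r_n(\beta)+C(nL/N)^{1/4}$ at *every* $\beta$.

**4. A more general result: sign information and sparse rules.** Let $(a,\varepsilon,T)$ have any joint distribution, and be independent of the future pair $(x,\zeta)$. Here $T$ is arbitrary side information. Let $g$ be a classifier determined by $(a,T)$, and let $\nu$ be the conditional law of $\varepsilon$ given $(a,T)$. Define the *sign information*

$$m=E\,KL(\nu,U)=K\log2-H(\varepsilon|a,T),$$

where $H$ denotes entropy. Knowledge of the magnitudes is not counted. A *random rule* is a random vector $b$, defined jointly with $\beta=a\circ\varepsilon$, such that $(\beta,b)$ is independent of $(x,\zeta)$.

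THEOREM 3 (Sparse approximation). *Assume (S), and let $s>0$.*

(i) *There is a random rule with $E|b|_0\le s$ and*

$$E\,R_\beta(b)\le E\,R_\beta(g)+C\{(m+1)/s\}^{1/10}.$$

(ii) *If the law of $(a,\varepsilon)$ is sign-symmetric, the last term can be replaced by $C(m/s)^{1/2}$.*

(iii) *The order in* (ii) *is sharp. For all integers $1\le m\le s$ there is a sign-symmetric example, with Gaussian design and sign information at most $m$, in which every random rule with $E|b|_0\le s$ has*

$$E\,R_\beta(b)\ge E\,R_\beta(g)+c(m/s)^{1/2}.$$

None of these bounds involves $K$. The rule $b$ may depend on $\beta$, which is harmless because it serves only as a benchmark in Proposition 1.

PROOF OF THEOREM 2. Let $T$ consist of $D^n$ and the competitor's randomization. The predictors and the randomization are independent of $(a,\varepsilon)$, and the labels take at most $2^n$ values. Hence $m\le m_0+n\log2$. For any random rule with $E|b|_0\le s$, Proposition 1 and Jensen's inequality give

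$$E\,G_N(\beta)\le E\,R_\beta(b)+3\sqrt{sL/N}+2/\sqrt N.$$

For (i), put $\rho=(n+m_0+1)L/N$, which we may assume is at most $1$. Apply Theorem 3(i) with $s=(n+m_0+1)\rho^{-5/6}$. Every error term is then at most $C\rho^{1/12}$. For (ii), apply Theorem 3(ii) with $s=(nN/L)^{1/2}$. $\square$

PROOF OF THEOREM 1. Suppose that the set in question has probability $q>0$ under $U$. Take the prior that fixes $a$ and makes $\varepsilon$ uniform on this set. Then $m_0=\log(1/q)$, and Theorem 2(i) gives

$$\eta\le C\{(n+\log(1/q)+1)L/N\}^{1/12}.$$

Solving for $q$ proves the claim. $\square$

**5. Proofs of the approximation bounds.** We condition on $(a,T)$ and write $m_\nu=KL(\nu,U)$. In all linear forms we replace $x$ by $a\circ x$, so that the true coefficient vector is $\varepsilon$. A rule $b$ for these predictors is the rule $a\circ b$ for the original ones, and uses no more variables.

The plan is to draw two nearly opposite sign vectors from $\nu$. On average over the two draws, their midpoint classifies at least as well as $g$. We then thin the midpoint to a sparse vector and bound the cost of doing so.

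5.1. *Two nearly opposite draws.*

LEMMA 1. *Let $\varepsilon$ and $\varepsilon'$ both have law $\nu$, and let $(\varepsilon,\varepsilon',b)$ be independent of $(x,\zeta)$. Put $w=(\varepsilon+\varepsilon')/2$ and $\Delta=b-w$. Under (S),*

$$\tfrac12E[R_\varepsilon(b)+R_{\varepsilon'}(b)]\le E\,R_\varepsilon(g)+\delta,$$

*where*

$$\delta=\Pr[x^T\Delta\ne0,\ |x^T\varepsilon-\zeta|\le2|x^T\Delta|].\tag{2}$$

PROOF. Fix $x,\varepsilon,\varepsilon'$ and $b$. Put $u=x^T\varepsilon$, $u'=x^T\varepsilon'$ and $F(u)=P(\zeta>-u|x)=P(\zeta<u|x)$. Averaged over the two coefficient vectors, the error probability of a label $A\in\{0,1\}$ is

$$\tfrac12\{F(u)+F(u')\}-A\phi,\qquad \phi=F(u)+F(u')-1=P(\zeta<u|x)-P(\zeta\le-u'|x).$$

We have $\phi\ge0$ if $u+u'>0$, and $\phi\le0$ otherwise. So $I[x^Tw>0]$ is an optimal label, and is no worse than $g(x)$. The other label costs an additional $|\phi|\le P(|u-\zeta|\le2|x^Tw|\ |\,x)$. Finally, $b$ and $w$ can give different labels only if $x^T\Delta\ne0$ and $|x^Tw|\le|x^T\Delta|$. $\square$

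Choose one of $\varepsilon,\varepsilon'$ by a fair coin and regard it as the true sign vector. It has law $\nu$, and the left side in Lemma 1 becomes the expected risk of $b$. It therefore suffices to construct $(\varepsilon,\varepsilon',b)$ with $E|b|_0$ and $\delta$ both small.

We apply the sequential coupling of Marton (1986) to $\nu$ and its reflection. The existence of nearly opposite points in a large subset of the cube goes back to Kleitman (1966), and underlies the partial coloring argument of Spencer (1985).

Draw $\varepsilon\sim\nu$ and, independently, i.i.d. uniform variables $u_1,\ldots,u_K$ on $[0,1]$. Construct $\varepsilon'$ one coordinate at a time. At step $j$, let $\mu_j$ and $\mu_j'$ be the conditional means, under $\nu$, of the $j$th sign given the histories $\varepsilon_1^{j-1}$ and $(\varepsilon')_1^{j-1}$, respectively. Put

$$v_j=\frac{\mu_j+\mu_j'}2,\qquad p_j=\frac{2(\varepsilon_jv_j)_+}{1+\varepsilon_j\mu_j},\qquad w_j=\varepsilon_jI[u_j<p_j],\qquad \varepsilon_j'=2w_j-\varepsilon_j.$$

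The denominator is positive almost surely, and $p_j\le1$. Let $\mathcal F_j$ be generated by $(\varepsilon_i,u_i)_{i\le j}$. For a threshold $\tau\in(0,1/2]$, call $j$ *small* if $\max(|\mu_j|,|\mu_j'|)\le\tau$, and *large* otherwise. This status is determined by $\mathcal F_{j-1}$.

LEMMA 2. (i) *$\Pr[w_j=\sigma|\mathcal F_{j-1}]=(\sigma v_j)_+$ for $\sigma=\pm1$, and $\varepsilon'\sim\nu$.*

(ii) *$E\sum_jv_j^2\le2m_\nu$, and the expected number of large $j$ with $w_j\ne0$ is at most $4m_\nu/\tau$.*

(iii) *If $j$ is small, then $|v_j|\le\tau$ and $p_j\le4\tau$.*

PROOF. Given $\mathcal F_{j-1}$, the event $\varepsilon_j=\sigma$ has probability $(1+\sigma\mu_j)/2$. This gives the formula in (i). It follows that $E[\varepsilon_j'|\mathcal F_{j-1}]=2v_j-\mu_j=\mu_j'$, so $\varepsilon'\sim\nu$ by induction.

The chain rule and Pinsker's inequality give $E\sum\mu_j^2\le2m_\nu$, and likewise for $\mu_j'$. This proves the first bound in (ii). For large $j$, the conditional probability that $w_j\ne0$ is $|v_j|\le(\mu_j^2+\mu_j'^2)/\tau$, which proves the second. For small $j$ we have $|v_j|\le\tau$ and $p_j\le2\tau/(1-\tau)\le4\tau$. $\square$

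5.2. *Sign-symmetric priors.* Here the small coordinates can be thinned by random sampling, as in Maurey's method [Pisier (1981)].

PROOF OF THEOREM 3(ii). Take further independent uniform variables $u_j'$. Set $b_j=w_j$ for large $j$. For small $j$ set

$$b_j=(\tau/v_j)I[u_j'<v_j^2/\tau],$$

with $b_j=0$ if $v_j=0$. Lemma 2, averaged over $(a,T)$, gives $E|b|_0\le6m/\tau$. We will show that the average of $\delta$ is at most $C\sqrt\tau$.

Fix $a$, $x\ne0$ and a finite $\zeta$; the event in (2) is empty in the other cases. From now on, probabilities include averaging over $T$, so that $\varepsilon\sim U$. Define

$$A(t)=\sum_j\min(1,x_j^2/t^2)\quad(t>0),\qquad A(0)=|x|_0.$$

This function is continuous and decreases to zero. For $t>0$,

$$\Pr[|x^T\varepsilon-\zeta|\le2t]\le CA(t)^{-1/2}.\tag{3}$$

Indeed, if at least $A(t)/2$ components have $|x_j|>t$, then (3) follows from the Littlewood–Offord inequality of Erdős (1945). Otherwise the components with $|x_j|\le t$ contribute variance at least $t^2A(t)/2$, and (3) follows from the Berry–Esseen theorem.

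Next we claim that, for $t\ge0$ and any event $\mathcal E$ determined by $\varepsilon$,

$$\Pr[\mathcal E,\ |x^T\Delta|>t]\le20\tau A(t)\Pr[\mathcal E]+64\tau^2A(t).\tag{4}$$

Condition on $T$, on the entire vector $\varepsilon$, and on $(u_i,u_i')_{i<j}$. Then $\Delta_j\ne0$ with probability at most $5\tau$. Its conditional variance is at most $5\tau$, and its conditional mean is

$$h_j=(v_j-\varepsilon_jp_j)I[j\text{ is small}].$$

Thus $\Delta_j-h_j$ are martingale differences given $(T,\varepsilon)$. Given $T$ alone, the $h_j$ are martingale differences for $(\mathcal F_j)$, because $E[\varepsilon_jp_j|\mathcal F_{j-1}]=v_j$. Their variances are at most $16\tau^2$.

Let $t>0$. If $|x^T\Delta|>t$, then one of the following occurs:

(a) $\Delta_j\ne0$ for some $j$ with $|x_j|>t$;

(b) $|\sum_{|x_j|\le t}x_j(\Delta_j-h_j)|>t/2$;

(c) $|\sum_{|x_j|\le t}x_jh_j|>t/2$.

By a union bound and Chebyshev's inequality, (a) and (b) together have probability at most $20\tau A(t)$ given $(T,\varepsilon)$. Event (c) has probability at most $64\tau^2A(t)$. This proves (4). When $t=0$, only (a) is needed.

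Let $k^*=\lfloor\log_2(1/\tau)\rfloor$ and $t_k=\min\{t\ge0:A(t)\le2^k\}$ for $0\le k\le k^*$. Note that $A(t_k)=2^k$ whenever $t_k>0$. Split the event in (2) according to the size of $|x^T\Delta|$.

The part with $|x^T\Delta|>t_0$ has probability at most $C\tau$, by (4). On the part with $t_k<|x^T\Delta|\le t_{k-1}$ we have $|x^T\varepsilon-\zeta|\le2t_{k-1}$. By (3) and (4), this part has probability at most $C(\tau2^{k/2}+\tau^22^k)$. The part with $0<|x^T\Delta|\le t_{k^*}$ has probability at most $C2^{-k^*/2}$, by (3). These bounds sum to at most $C\sqrt\tau$.

Now take $\tau=6m/s$. If this exceeds $1/2$, the assertion holds trivially with $b=0$. If $m=0$, then $b=w=0$ and $\delta=0$. $\square$

5.3. *General priors.* Inequality (3) is no longer available, since $\nu$ may concentrate $x^T\varepsilon$ in a very short interval. Lemma 3 confines this difficulty to a low-dimensional subspace, after restriction to a random set of coordinates. We then thin $w$ while keeping its projection on that subspace exactly.

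Fix $\eta\in(0,1/2]$, and define the concentration radius

$$t(x)=\min\{t\ge0:\ \nu[|x^T\varepsilon-z|\le t]\ge\eta\text{ for some }z\in\Re\}.$$

The minimum is attained because $\nu$ has finite support. For $B\subset\{1,\ldots,K\}$, let $x_B$ be $x$ with the components outside $B$ set to zero. Write $P_V$ for the orthogonal projection onto a subspace $V$. The next two lemmas are proved in Section 5.4.

LEMMA 3. *There is a number $\kappa$ depending only on $\eta$, with $c\eta^9\le\kappa\le\eta/4$, for which the following holds. Let $B$ contain each coordinate independently with probability $\kappa$. Let $d=\lceil2m_\nu/\eta^2\rceil$, and let $x,x^{[1]},\ldots,x^{[d]}$ be i.i.d. and independent of $B$. If $V$ is the span of $x_B^{[1]},\ldots,x_B^{[d]}$, then*

$$\Pr[|x_B-P_Vx_B|>t(x)]\le2\eta.$$

LEMMA 4. *Let $G$ be positive semidefinite and $Q=G(I+G)^{-1}$. There is a random set $S$ of coordinates with $E|S|=\operatorname{tr}Q$ such that, for every vector $w$,*

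$$E\min_{\operatorname{supp}f\subset S}(f-w)^TG(f-w)\le w^TQw.$$

PROOF OF THEOREM 3(i). Use the coupling of Section 5.1 with $\tau=\eta\kappa/4$. Let $B=\{j:u_j<\kappa\}$, and form $V$ from independent copies of $x$ as in Lemma 3. Write $w=w^{\mathrm{lg}}+w^{\mathrm{sm}}$ for the split into large and small coordinates. Since $p_j\le4\tau\le\kappa$ for small $j$, the vector $w^{\mathrm{sm}}$ is supported on $B$.

*Step* 1: *a bound on quadratic forms.* Condition on $B$ and on the copies of $x$, which together are independent of $\varepsilon$. For $j\in B$, the variable $u_j$ is now uniform on $[0,\kappa)$. Given also $\mathcal F_{j-1}$, the variable $w_j^{\mathrm{sm}}$ therefore has mean

$$h_j=\kappa^{-1}v_jI[j\text{ is small},\ j\in B]$$

and variance at most $\tau/\kappa\le\eta$. The differences $w_j^{\mathrm{sm}}-h_j$ are conditionally orthogonal. Unconditionally, $v_j$ is independent of $u_j$, so $E|h|^2\le2m_\nu/\kappa$. Hence any matrix $0\preceq Q\preceq I$ determined by $B$ and the copies of $x$ satisfies

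$$E(w^{\mathrm{sm}})^TQw^{\mathrm{sm}}\le4m_\nu/\kappa+2\eta E\operatorname{tr}Q.\tag{5}$$

*Step* 2: *thinning.* Work in $\Re^B$. Put

$$r(x)=(x_B-P_Vx_B)/t(x)$$

if $t(x)>0$ and this vector has norm at most $1$. Otherwise put $r(x)=0$. Let $\Sigma=E_x[r(x)r(x)^T]$, with $B$ and $V$ held fixed. Then $\operatorname{tr}\Sigma\le1$, and $\Sigma$ vanishes on $V$.

Choose $\dim V$ coordinates $j\in B$ for which the vectors $P_Ve_j$ form a basis of $V$. There is a linear map $\Gamma$ from $V$ to the vectors supported on these coordinates such that $P_V\Gamma$ is the identity on $V$. Set

$$\lambda=\frac{m_\nu+1}{\kappa\eta},\qquad G=\lambda(\Sigma+\|\Gamma\|^2P_V),\qquad Q=G(I+G)^{-1}.$$

Then $d\le\lambda$. Since $G$ is block diagonal with respect to $V$ and $V^\perp$, we have $\operatorname{tr}Q\le d+\lambda\le2\lambda$, whatever the size of $\|\Gamma\|$.

Draw $S$ as in Lemma 4, and let $f$ be a minimizer there for the vector $w^{\mathrm{sm}}$. Define

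$$b=w^{\mathrm{lg}}+f-\Gamma P_V(f-w^{\mathrm{sm}}).$$

Then

$$E|b|_0\le4m_\nu/\tau+2\lambda+d\le19\lambda\le C\eta^{-10}(m_\nu+1).$$

The error $\Delta=b-w$ is supported on $B$ and is orthogonal to $V$. Since $\Sigma\preceq I$,

$$\Delta^T\Sigma\Delta\le\frac2\lambda(f-w^{\mathrm{sm}})^TG(f-w^{\mathrm{sm}}).$$

Lemma 4 and (5) now give

$$E\,\Delta^T\Sigma\Delta\le\frac2\lambda\Big(\frac{4m_\nu}\kappa+4\eta\lambda\Big)\le16\eta.$$

*Step* 3: *the risk.* By Lemma 3, outside an event of probability at most $2\eta$ we have $x^T\Delta=t(x)\,r(x)^T\Delta$. This includes the case $t(x)=0$. By Markov's inequality, $|r(x)^T\Delta|\le1/3$ outside a further event of probability at most $144\eta$.

Outside these two events, the event in (2) implies that $t(x)>0$ and $|x^T\varepsilon-\zeta|\le2t(x)/3$. Given $(x,\zeta)$, this has probability less than $\eta$, by the definition of $t(x)$. Thus $\delta\le147\eta$.

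Finally, average over $(a,T)$ with $\eta$ fixed. This gives $E|b|_0\le C\eta^{-10}(m+1)$. Choose $\eta$ to make this bound equal to $s$. If that requires $\eta>1/2$, the assertion holds trivially with $b=0$. $\square$

5.4. *Supplementary results.* The proof of Lemma 3 uses the Fourier and Hölder technique of Halász (1977), together with Theorem 1.1 of Rudelson and Vershynin (2015), which states the following.

(RV) If a random vector has independent coordinates with densities bounded by $\rho$, then its orthogonal projection onto any $q$-dimensional subspace has density at most $(C\rho)^q$ on that subspace.

PROOF OF LEMMA 3. Let $M$ be an even integer, to be chosen below, and put $\kappa=\eta/(2M)$. Fix vectors $z_0,\ldots,z_d\in\Re^K$. Call $i$ *isolated on $B$* if the distance from $(z_i)_B$ to the span of the other $(z_l)_B$ exceeds $t(z_i)$. Let $\mathcal I$ be the set of indices that are isolated with probability greater than $\eta$. We will prove that

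$$|\mathcal I|\le2m_\nu/\eta.\tag{6}$$

The probability of isolation, averaged over $i$, is then at most $\eta+2m_\nu/\{\eta(d+1)\}\le2\eta$. The lemma follows by exchangeability.

Multiplying a vector $z_i$ by a positive number affects none of the isolation events. If $t(z_i)>0$, rescale so that $t(z_i)=1$. If $t(z_i)=0$, rescale so that each of the finitely many positive distances for $i$ exceeds $1$. Isolation now always implies a distance greater than $1$. Moreover, there are numbers $\alpha_i$ such that the events

$$\mathcal A_i=\{|z_i^T\varepsilon-\alpha_i|\le1\}$$

have $\nu(\mathcal A_i)\ge\eta$. We claim that, for a suitable $M$,

$$U\Big(\bigcap_{i\in J}\mathcal A_i\Big)\le(\eta/4)^{|J|}\qquad\text{for every }J\subset\mathcal I.\tag{7}$$

Fix $J$, put $k=|J|$, and let $Z$ be the matrix with rows $z_i^T$, $i\in J$. Assign the columns independently and uniformly to $M$ blocks. Each block stochastically contains the union of $\lceil1/\eta\rceil$ independent copies of $B$. Isolation persists when the set of coordinates grows. So each $i\in J$ is isolated on a given block with probability at least $1-(1-\eta)^{1/\eta}\ge1/2$. We can therefore fix a partition with

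$$\sum_{l=1}^Mk_l\ge Mk/2,$$

where $k_l$ counts the indices in $J$ that are isolated on block $l$.

Let $Z_l$ be the submatrix for block $l$. Let $\varphi_l$ be the characteristic function of $Z_l$ applied to uniform signs; it is real valued. Let $\xi\sim N(0,I_k)$, and let $Y$ have independent coordinates, each a sum of $M$ uniform signs. With $\alpha=(\alpha_i)_{i\in J}$, Hölder's inequality gives

$$
\begin{aligned}
U\Big(\bigcap_{i\in J}\mathcal A_i\Big)&\le e^{k/2}E_Ue^{-|Z\varepsilon-\alpha|^2/2}\le e^{k/2}E\prod_l|\varphi_l(\xi)|\\
&\le e^{k/2}\prod_l\{E\varphi_l(\xi)^M\}^{1/M}=e^{k/2}\prod_l\{Ee^{-|Z_lY|^2/2}\}^{1/M}.
\end{aligned}\tag{8}
$$

Consider the $k_l$ isolated rows of $Z_l$. Each is at distance greater than $1$ from the span of the others. Their Gram matrix is therefore invertible, and the diagonal entries of its inverse are less than $1$. So at least $k_l/2$ eigenvalues of the Gram matrix are at least $1/2$. Consequently $|Z_lY|^2\ge|P_WY|^2/2$ for a subspace $W$ of dimension $q\ge k_l/2$.

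Let $Y'$ be independent of $Y$, with independent uniform coordinates on $[-1,1]$. The coordinates of $Y+Y'$ have densities at most $M^{-1/2}$. Jensen's inequality over $Y'$, followed by (RV), gives

$$Ee^{-|P_WY|^2/4}\le e^{q/12}Ee^{-|P_W(Y+Y')|^2/4}\le(C_1/\sqrt M)^q$$

for an absolute constant $C_1$. Let $M$ be the smallest positive even integer with $e^{1/2}(C_1/\sqrt M)^{1/4}\le\eta/4$. Then $M\le C\eta^{-8}$, so $\kappa$ has the stated size. The right side of (8) is at most $\{e^{1/2}(C_1/\sqrt M)^{1/4}\}^k$, which proves (7).

Let $X$ count the events $\mathcal A_i$, $i\in\mathcal I$, that occur. Expanding $e^X=\prod_{i\in\mathcal I}\{1+(e-1)I[\mathcal A_i]\}$ and using (7), we get

$$E_Ue^X\le\{1+(e-1)\eta/4\}^{|\mathcal I|}\le e^{\eta|\mathcal I|/2}.$$

The variational inequality for the KL divergence now gives

$$\eta|\mathcal I|\le E_\nu X\le m_\nu+\log E_Ue^X\le m_\nu+\eta|\mathcal I|/2.$$

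This is (6). $\square$

Lemma 4 is a known property of determinantal sampling; see Deshpande, Rademacher, Vempala and Wang (2006) and Dereziński, Khanna and Mahoney (2020). We include the short proof.

PROOF OF LEMMA 4. Write $G=A^TA$, and let $A_S$ consist of the columns of $A$ in $S$. Choose $S$ with probability $\det(A_S^TA_S)/\det(I+G)$. Differentiating

$$\det(I+tG)=\sum_St^{|S|}\det(A_S^TA_S)$$

at $t=1$ gives $E|S|=\operatorname{tr}Q$.

Append the column $z=Aw$ to $A$. The Gram determinant of $(A_S,z)$ equals $\det(A_S^TA_S)$ times the squared distance from $z$ to the column space of $A_S$. Summing over $S$ gives

$$\det(I+AA^T+zz^T)-\det(I+AA^T)=\det(I+G)\,z^T(I+AA^T)^{-1}z.$$

The expected squared distance is thus $z^T(I+AA^T)^{-1}z=w^TQw$. $\square$

**6. Proofs of the oracle inequality and the lower bounds.**

PROOF OF PROPOSITION 1. We may assume that $|b|_0L\le N$. First we find an index $\theta_0$, of size $k_0\le|b|_0$, whose rule gives the same sample labels as $b$.

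Rescale $b$ so that all positive values of $(x^{(i)})^Tb$ are at least $1$. Among the columns of the design matrix in the support of $b$, choose a set $S$ forming a basis of their span. Consider the vectors $f$ supported on $S$ with $(x^{(i)})^Tf\ge1$ where $b$ predicts $1$, and $(x^{(i)})^Tf\le0$ elsewhere. They form a nonempty polyhedron whose constraint matrix has full column rank. It therefore has a vertex, and each vertex has the form $b_{\theta_0}$.

There are at most $(2NK)^k$ indices of size $k$, so $\sum_\theta e^{-kL}\le2$. Put $F(\theta)=R_N(b_\theta)+2\sqrt{kL/N}$. Then $\omega(\theta)=e^{-kL-N\psi F(\theta)}/Z$ for a normalizing constant $Z$. Jensen's inequality gives

$$N\psi E_\omega F\le-\log Z+\log2\le N\psi F(\theta_0)+k_0L+\log2.$$

Hence

$$E_\omega F\le R_N(b)+3\sqrt{|b|_0L/N}+(\log2)/N.$$

For fixed $\theta$, the rule $b_\theta$ is independent of the observations outside $J$. The observations in $J$ contribute at most $k/N\le\sqrt{kL/N}$ to $R_\beta(b_\theta)-R_N(b_\theta)$. Hoeffding's inequality therefore gives

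$$\Pr[R_\beta(b_\theta)-F(\theta)>u]\le e^{-kL-2Nu^2},\qquad u>0.$$

Summing over $\theta$ and integrating over $u$ gives $E\max_\theta\{R_\beta(b_\theta)-F(\theta)\}\le\sqrt{\pi/(2N)}$. The proposition follows because $\log2+\sqrt{\pi/2}<2$. $\square$

Both lower bounds use two elementary facts. For a centered Gaussian design and $\zeta=0$,

$$R_\beta(b)=\tfrac12-\pi^{-1}\arcsin\varrho(b),\tag{9}$$

where $\varrho(b)$ is the correlation of $x^Tb$ and $x^T\beta$, with $\varrho(0)=0$. Also, for $X\ge0$ and $Y>0$, two applications of the Cauchy–Schwarz inequality give

$$E(X/Y)\ge(EX)^2/(EX^2\,EY^2)^{1/2}.\tag{10}$$

PROOF OF PROPOSITION 2. We use the standard second moment method. For large $N$ we have $k\le N$. Draw $\beta$ uniformly from the vectors with $k$ entries equal to $\pm1$ and all others zero. Compare the resulting law of $N+1$ observations with the law under which the labels are independent fair coins.

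Let $\beta'$ be an independent copy of $\beta$, and let $O$ be the size of the intersection of their supports. The chi-square divergence satisfies

$$1+\chi^2=E\Big\{1+\frac2\pi\arcsin\frac{\beta^T\beta'}k\Big\}^{N+1}\le Ee^{(N+1)O/k}\le EK^{O/4}.$$

A given set of $j$ variables lies in the support of $\beta'$ with probability at most $(k/K)^j$. Therefore

$$EK^{O/4}\le(1+kK^{-3/4})^k\le\exp(N^{-7/4}).$$

The total variation distance is thus at most $N^{-7/8}$. Regarding the last observation as the test case, we obtain $E\tilde G_N(\beta)\ge1/2-N^{-7/8}$. Fix a support $S$ for which this inequality holds on average over the signs, and let $a$ be its indicator.

For (ii), choose signs on $S$ for which the inequality holds. A competitor that guesses this coefficient vector has zero risk there.

For (i), put $n'=\min(n,k)$, and let the competitor use $b=\sum_{i\le n'}(2y^{(i)}-1)x_S^{(i)}$. The component $X=b^T\beta/\sqrt k$ is a sum of $n'$ absolute standard normal variables. So $EX=n'\sqrt{2/\pi}$, $EX^2\le n'^2$ and $E|b|^2\le2n'k$. By (9) and (10), the competitor's risk is at most $1/2-\sqrt{n'/k}/8$.

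Since $\sqrt{n'/k}\ge N^{-1/2}$, the gap is at least $\sqrt{n'/k}/16$ for large $N$. Finally, $k\le\max(1,16N/\log K)$. $\square$

PROOF OF THEOREM 3(iii). Divide $K=mq$ variables into $m$ blocks of odd size $q$, with indicator vectors $\mathbf 1_l$. Let $\zeta=0$, $\beta=\varepsilon\sim U$ and

$$x\sim N(0,\Sigma),\qquad \Sigma=I+\rho^2\sum_l\mathbf 1_l\mathbf 1_l^T,$$

where $0<\rho\le1$. Put $Z_l=\mathbf 1_l^T\varepsilon$, and let $T$ record the signs of $Z_1,\ldots,Z_m$. The sign information is $m\log2\le m$.

Let $g$ be the linear rule with coefficients $h=\sum_l\operatorname{sign}(Z_l)\mathbf 1_l$. Since $\Sigma h=(1+\rho^2q)h$, we have $\varrho(h)\ge\rho X/Y$, where

$$X=\frac{\sum_l|Z_l|}{m\sqrt q},\qquad Y^2=\frac{\beta^T\Sigma\beta}K.$$

Here $EX^2\le1$ and $EY^2\le2$. Also $EX\ge1/\sqrt3$, by Hölder's inequality and $EZ_l^4\le3q^2$. So (10) gives $E\varrho(h)\ge\rho/5$.

Now let $b$ have $k_l$ nonzero components in block $l$. Let $\sigma_l^2$ be the contribution of that block to $b^T\Sigma b$. Then $\rho^2(\mathbf 1_l^Tb)^2\le\min(1,\rho^2k_l)\sigma_l^2$. Since $\beta^T\Sigma\beta\ge K$, the Cauchy–Schwarz inequality gives

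$$
\begin{aligned}
\sqrt K\,|\varrho(b)|&\le|b|_0^{1/2}+\rho\Big\{\sum_l\min(1,\rho^2k_l)Z_l^2\Big\}^{1/2}\\
&\le|b|_0^{1/2}+\rho\Big\{\rho^2|b|_0\sum_lZ_l^4\Big\}^{1/4}.
\end{aligned}
$$

If $E|b|_0\le s$, Hölder's inequality yields

$$E|\varrho(b)|\le\sqrt{s/K}+\rho(3\rho^2s/m)^{1/4}.$$

This is at most $\rho/10$ when $\rho$ is a small constant multiple of $\sqrt{m/s}$ and $q$ is large. By (9), the gap in risk is at least $\pi^{-1}(1/5-\pi/20)\rho$. $\square$

**7. Discussion.** The bet on sparsity is safe in model (1), although dense problems need not be hopeless. The reason is that $n$ binary responses reveal at most $n$ bits about the signs of the coefficients. Any classification accuracy available from so little information is nearly attained by a linear rule with a number of variables of order $n$. Finding such a rule costs a logarithmic factor in the sample size. The example in Section 1 shows that the sparse rule may be a poor probability model, so it matters that the posterior is built from the risk of interest.

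The results also describe when the bet can be lost. For instance, one may know that many weak predictors all act in the same direction. This is prior information about signs, and it is measured by $m_0$. By Theorem 2(i), a fixed advantage over the Gibbs posterior requires $n+m_0+1$ to be at least of order $N/L$. Knowledge of the magnitudes, the design and the noise law does not change this requirement.

Several limitations remain. The comparison is between different sample sizes, and its error is additive, so it does not compare the rates at which two small risks approach zero. The condition $N/(n\log K)\to\infty$ is sharp for $K\ge N^5$, and so is the approximation order $(m/s)^{1/2}$ for sign-symmetric priors. However, the exponent $1/4$ in Theorem 2(ii) does not match the exponent $1/2$ in Proposition 2, and we have not optimized the exponents $1/10$ and $1/12$. Symmetry of the noise and equality of the two misclassification costs are used in Lemma 1, and we make no claim without them. Finally, our prior differs from the normal-binary prior of Jiang and Tanner (2008), and we give no guarantee on the time needed to sample from the posterior.
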